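# The Mismatch Threshold for Label Dependence in Bounded-Degree Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Two labeled graphs that align with few edge mismatches and strongly correlated labels appear to be statistically dependent. With enough mismatches, however, the same picture can be produced from independent labels, by cutting a graph into pieces and rearranging them. We ask how many mismatches it takes before no test can tell the difference. For every connected graph of bounded degree, the answer is the number of edges that must be deleted so that each remaining component $C$ has about $e^{J(C)}$ isomorphic copies, where $J(C)$ is the mutual information between the isomorphism classes of its two labelings. The characterization allows an arbitrarily small relative change in the exponent. It holds up to a constant factor in general, and up to a factor $1+o(1)$ for planar and other hyperfinite families. For labels with mutual information $I_R$, the threshold on the $d$-dimensional grid with $n$ nodes is $(d+o(1))\,n(I_R/\ln n)^{1/d}$. A key step shows that the symmetries of a connected bounded-degree graph always leave a linear amount of label information, however weak the dependence.

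## 1 Introduction

Protein contact networks, interaction networks and citation graphs are often compared by aligning their nodes and then checking how well the edges and labels agree. Papagiannis, Prabantu, Grama and Szpankowski [1] turn this practice into a test. They take an alignment as input, count its edge mismatches, and compare a mismatch-weighted mutual information $I(\hat Q)$ of the aligned labels with a threshold.

Their framework admits any alignment, but their analysis of independent labels treats the aligned pairs as independent samples. If the alignment is fixed in advance, mismatches have no bearing on whether the labels are dependent. They matter when the alignment can depend on the labels. A long path can then be cut into short segments, and the segments reordered until two unrelated labelings nearly agree.

This raises a question about the graph itself: *how many mismatches can label dependence on a given graph survive?* We call this number the *tolerance* of the graph.

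**Contributions.**

1. We characterize the tolerance of every connected bounded-degree graph by a deterministic edge-deletion problem (Theorems 3.2 and 3.3).
2. We show that dependent labels on such a graph keep a linear amount of mutual information when they are seen only up to isomorphism (Proposition 3.1).
3. We evaluate the tolerance of the families below. We also show that in dimension three and higher, every test that thresholds $I(\hat Q)$ falls short of it by a factor that is unbounded as the dependence weakens.

| Connected bounded-degree graph | Tolerance |
|---|---|
| Any graph | $\Omega(n/\ln n)$ |
| Tree | $\Theta(n/\ln n)$ |
| Random comb with entropy $h_0$ per node | $(1+o(1))\,n(I_R+h_0)/\ln n$ |
| $d$-dimensional grid | $(d+o(1))\,n(I_R/\ln n)^{1/d}$ |
| Planar graph | $O(n/\sqrt{\ln n})$ |
| Contact graph in $\mathbb R^3$ | $O(n/(\ln n)^{1/3})$ |
| Expander | $\Theta(n)$ |

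**Prior Literature.** Detection and recovery under a hidden correspondence have been studied for Erdős–Rényi graphs [20], attributed graphs [5] and databases [15]. These works use particular random models with random noise. Here the graph is arbitrary and the mismatches are adversarial.

The closest results concern strings. The noisy shuffling and torn-paper channels [17, 18] return a codeword as unordered fragments. Ravi, Vahid and Shomorony [16] and Liu and Raviv [7] determined the capacity of the noisy torn-paper channel: each fragment contributes its information minus $\log n$, when this is positive. Adversarial tearing is studied in [3]. The comparison between a fragment's information and the cost of locating it comes from this literature, and it predicts our answer for paths. In a general graph, the adversary also chooses the shapes of the pieces, the shapes help to locate them, and each piece may have exponentially many symmetries. We know of no earlier determination of the tolerance, even for the square grid.

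On the algebraic side, Babai and Pyber [2] proved that permutation groups without large alternating composition factors have exponentially many orbits on subsets. Proposition 3.1 is a noisy counterpart for the groups that arise from bounded-degree graphs, whose restricted structure underlies Luks's algorithm [9]. Cutting graphs into small repeated pieces is familiar from property testing [13] and graph anonymization [4].

## 2 Problem Formulation

Fix $\Delta\ge2$, a finite alphabet $\mathcal A$, and a law $R$ on $\mathcal A\times\mathcal A$ whose marginals $\mu,\nu$ have full support. Assume that its mutual information $I_R$ is positive. Logarithms are natural, $|C|$ is the number of nodes of a graph $C$, and limits are taken as $n\to\infty$ with all other parameters fixed.

Let $G$ be a connected graph of maximum degree at most $\Delta$ on a set $V$ of $n$ nodes. The tester knows $G$ and $R$. It observes a labeling $X\in\mathcal A^V$ of $G$, an arbitrary graph $H$ on $V$ with labeling $Y$, and a bijection $\pi:V\to V$.

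Let $b_u$ count the nodes $v$ for which exactly one of $uv\in E_G$ and $\pi(u)\pi(v)\in E_H$ holds. The number of edge mismatches is
$$m(\pi)=\tfrac12\sum_u b_u ,$$
which equals $n^2\hat M$ in the notation of [1]. The two hypotheses are as follows.

- *Independent labels.* $X\sim\mu^V$ is independent of $(H,Y)$. The alignment may depend on all of the data.
- *Dependent labels with at most $m$ mismatches.* There is a labeling $Z$ such that the pairs $(X_u,Z_u)$ are i.i.d. with law $R$, and almost surely
$$m(\pi)+\#\{u:Y_{\pi(u)}\ne Z_u\}\le m.$$
Subject to this, $(H,Y,\pi)$ may depend on $(X,Z)$ in any way.

Let $\mathcal R(m)$ be the infimum, over all tests, of the sum of the two worst-case error probabilities. It is nondecreasing in $m$. The *tolerance* $m^*(G)$ is the least integer $m$ with $\mathcal R(m)>1/2$.

### 2.1 Basic Results

Let $\Gamma$ be a permutation group on a finite set $\Omega$, and let $(X,Z)\sim R^\Omega$. Write $\Gamma X$ for the orbit of the labeling $X$, and put
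$$J(\Gamma):=I(\Gamma X;\Gamma Z).$$
For a graph $C$, put $J(C):=J(\operatorname{Aut}C)$. With $L(a,b)=R(a,b)/(\mu(a)\nu(b))$, define
$$\Lambda_\Gamma(x,z):=\frac1{|\Gamma|}\sum_{\gamma\in\Gamma}\prod_{u\in\Omega}L(x_u,z_{\gamma(u)}).\tag{1}$$
The next two lemmas are proved in Appendix A.

**Lemma 2.1.**

*(a) $\Lambda_\Gamma$ is the density of $(\Gamma X,\Gamma Z)$ with respect to the product of its marginals, and $J(\Gamma)=I(X;\Gamma Z)=\mathbb E\ln\Lambda_\Gamma(X,Z)$.*

*(b) If $\Gamma'\le\Gamma$, then $J(\Gamma')-\ln[\Gamma:\Gamma']\le J(\Gamma)\le J(\Gamma')$.*

*(c) If $\Omega$ is partitioned into invariant sets on which $\Gamma$ induces groups $\Gamma_i$, then $J(\Gamma)\ge\sum_iJ(\Gamma_i)$.*

Taking $\Gamma'$ trivial gives
$$I_R|C|-\ln|\operatorname{Aut}C|\le J(C)\le I_R|C|.\tag{2}$$

Since $L$ may vanish, we also use a smoothed score. For $\delta\in(0,1)$, let
$$L_\delta=(1-\delta)L+\delta,\qquad \delta'=-\ln(1-\delta),\qquad \lambda=\ln(\max L_\delta/\delta).$$
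Let $\ell_C(x,z)$ be the logarithm of (1), with $\Gamma=\operatorname{Aut}C$ and with $L_\delta$ in place of $L$.

**Lemma 2.2.** *The score $\ell_C$ depends only on the orbits of its arguments. Moreover:*

*(a) $\mathbb Ee^{\ell_C(X,z)}=1$ for every fixed $z$.*

*(b) Changing one entry of $x$ or of $z$ changes $\ell_C$ by at most $\lambda$.*

*(c) $\ln\Lambda_{\operatorname{Aut}C}\le\ell_C+\delta'|C|$, and $J(C)-\delta'|C|\le\mathbb E\ell_C(X,Z)\le J(C)$.*

By (b) and the bounded differences inequality [12], for all real $s$,
$$\mathbb E\exp\{s(\ell_C(X,Z)-\mathbb E\ell_C(X,Z))\}\le\exp(s^2\lambda^2|C|/2).\tag{3}$$

### 2.2 Anonymization Cost

Fix $t>0$. For a component $C$ of a graph $F$, let $N(C)$ be the number of components of $F$ isomorphic to $C$. We call isomorphism classes *types*. A component is *rare* if
$$N(C)<e^{tJ(C)}.$$
The graph $F$ is *$t$-anonymous* if every rare component is an isolated node. The *anonymization cost* of $G$ is
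$$a_G(t):=\min\{|D|:\ D\subseteq E_G,\ G-D\text{ is }t\text{-anonymous}\}.$$

Rarity depends only on the type. Hence deleting all edges of all rare components makes any graph $t$-anonymous.

Throughout, put $k_0=(\ln n)^{1/3}$ and $w_0=n/\ln^2n$. There are at most $2^{k_0^2}=n^{o(1)}$ types with at most $k_0$ nodes.

**Example 2.3.** A star with $k$ nodes has $J=O(\ln k)$, since only the central label and the label counts survive. A complete binary tree with $k$ nodes has $2^{(k-1)/2}$ automorphisms. For large $k$, the lower bound in (2) is therefore negative whenever $I_R<\frac12\ln2$.

## 3 Main Results

We prove that for all fixed $0<t_-<1<t_+$,
$$c\,a_G(t_-)\le m^*(G)\le(1+o(1))\,a_G(t_+),\tag{4}$$
where $c=c(\Delta,R,t_-)>0$. For hyperfinite families, $c$ can be replaced by $1-o(1)$.

The first step shows that the collapse seen in the star cannot occur at bounded degree. Its proof is in Appendix B.

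**Proposition 3.1.** *There is $\iota=\iota(\Delta,R)>0$ such that $J(C)\ge\iota|C|$ for every connected graph $C$ of maximum degree at most $\Delta$.*

For large $n$, the components of a $t$-anonymous subgraph of $G$ thus have at most $\ln n/(t\iota)$ nodes. Since $G$ is connected,
$$a_G(t)\ge t\iota n/\ln n-1,\qquad\text{and so}\qquad w_0=o(a_G(t)).\tag{5}$$

### 3.1 Above the Threshold

**Theorem 3.2.** *Fix $t>1$.*

*(i) Let $F$ be $t$-anonymous, with at most $n$ nodes and maximum degree at most $\Delta$. There is a coupling of labelings $X,Y,Z$ and a uniform $\pi\in\operatorname{Aut}F$ such that the pairs $(X_u,Z_u)$ are i.i.d. $R$, the pairs $(X_u,Y_u)$ are i.i.d. $\mu\otimes\nu$, and*
$$\mathbb P\big(\#\{u:Y_{\pi(u)}\ne Z_u\}>w_0\big)=o(1).$$

*(ii) If $m\ge a_G(t)+w_0$, then $\mathcal R(m)\to1$.*

*Proof.* We first show that $J(F)$ is small. By independence, it is the sum over component types of $J(NC)$, where $NC$ denotes the $N=N(C)$ copies of $C$.

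Fix a type and write $\Lambda=\Lambda_{\operatorname{Aut}C}$. Let $\xi_i$ be the restriction of $X$ to the $i$th copy, let $\zeta_i$ be the orbit of $Z$ on that copy, and let $\mathcal Z_i$ be the multiset $\{\zeta_i,\dots,\zeta_N\}$. The chain rule gives
$$J(NC)=\sum_iI(\xi_i;\mathcal Z_1\mid\xi_{<i})\le\sum_iI(\xi_i;\mathcal Z_i,\zeta_{<i}\mid\xi_{<i})=\sum_iI(\xi_i;\mathcal Z_i).$$

Each term is bounded by a standard soft-covering estimate (cf. [21]). With $j=N-i+1$, the density of $(\xi_i,\mathcal Z_i)$ with respect to the product of its marginals is $j^{-1}\sum_{l\ge i}\Lambda(\xi_i,\zeta_l)$. Given $(\xi_i,\zeta_i)$, each summand with $l>i$ has mean one. Use Jensen's inequality and then $\ln(1+x)\le x^s/s$. For $0<s\le1/2$ this yields
$$J(NC)\le\sum_{j=1}^N\mathbb E\ln\Big(1+\frac{\Lambda(\xi_1,\zeta_1)}j\Big)\le\frac2sN^{1-s}\,\mathbb E\Lambda(\xi_1,\zeta_1)^s.$$

Put $t'=(1+t)/2$. Choose $\delta$, and then $s$, so that $\delta'+s\lambda^2/2\le(t'-1)\iota$. Lemma 2.2(c), inequality (3) and Proposition 3.1 give
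$$\mathbb E\Lambda^s\le e^{st'J(C)}.$$
If $C$ has an edge, the right side is at most $N^{st'/t}$. If $C$ is a single node, it is a constant. In both cases
$$J(NC)=O(N^{1-\eta}),\qquad\eta=s(1-t'/t)>0.$$
Types with at most $k_0$ nodes contribute at most $n^{1-\eta+o(1)}$ in total. Larger types have $N\ge e^{\iota k_0}$, so $N^{1-\eta}\le Ne^{-\eta\iota k_0}$. Therefore
$$J(F)=O(ne^{-\eta\iota k_0}).\tag{6}$$

Draw $\pi$ uniformly from $\operatorname{Aut}F$, independently of $(X,Z)$, and let $Z'=Z\circ\pi^{-1}$. Then $I(X;Z')=J(F)$, and $Z'$ has i.i.d. entries with law $\nu$.

Marton's inequality [11] states that any law $P$ on $\mathcal A^k$ can be coupled with $\nu^k$ at expected Hamming distance at most $\sqrt{kD(P\|\nu^k)/2}$. Apply it to the law of $Z'$ given $X=x$, for every $x$. We obtain a labeling $Y$, independent of $X$ and with i.i.d. entries of law $\nu$, whose expected distance from $Z'$ is at most $\sqrt{nJ(F)/2}$. By (6) this is $o(w_0)$, and Markov's inequality proves (i).

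For (ii), take $H=F=G-D$, where $D$ attains $a_G(t)$. Every automorphism of $F$ has exactly $|D|$ edge mismatches. The observation $(X,H,Y,\pi)$ satisfies the hypothesis of independent labels. Replacing $Y$ by $Z'$ on the exceptional event of (i) gives an observation that satisfies the hypothesis of dependent labels. The two observations coincide with probability $1-o(1)$. ∎

**Remark 1.** Taking $H=G$ in this construction at most doubles the number of edge mismatches. Thus two independently labeled copies of $G$ admit an alignment with at most $2a_G(t)$ edge mismatches whose empirical label law tends to $R$.

### 3.2 Below the Threshold

Call a family of graphs *hyperfinite* if for every $\beta>0$ there is a $K$ with the following property. Every subgraph $F$ of a member can be split into components of at most $K$ nodes by deleting at most $\beta|F|$ edges. Bounded-degree planar graphs are hyperfinite [6]. So are grids of fixed dimension, by cutting along a randomly shifted coarser grid.

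**Theorem 3.3.** *Fix $0<t<1$. There is $c=c(\Delta,R,t)>0$ such that*
$$\mathcal R(m)\le e^{-\Omega(n/\ln^2n)}\qquad\text{whenever }m\le c\,a_G(t).$$
*If $G$ ranges over a hyperfinite family, this holds for every fixed $c<1$.*

*Proof.* Put $g=(1-t)\iota/4$ and choose $\delta$ with $\delta'\le g/2$. Then choose $\varepsilon\in(0,1)$ so small that
$$\lambda\varepsilon\le g,\qquad\phi:=2\varepsilon\ln\frac{e(\Delta+1)}\varepsilon\le\min\Big\{\frac g2,\frac{g^2}{16\lambda^2}\Big\}.$$

*The test.* Let $F$ be the graph on $V$ formed by the edges of $G$ that $\pi$ maps to edges of $H$. For a component $C$ of $F$, write $b(C)=\sum_{u\in C}b_u$. Call $C$ a *witness* if it is rare in $F$ and
$$|C|\ge k_0,\qquad b(C)\le\varepsilon|C|,\qquad\ell_C(X,Y\circ\pi)\ge J(C)-2g|C|.$$
Declare dependence if the witnesses cover at least $w_0$ nodes.

*A counting bound.* Let $G'$ be any graph on $V$. A *packing of weight $w$* in $G'$ is a family of node-disjoint connected subgraphs, each with at least $k_0$ nodes and maximum degree at most $\Delta$, that covers $w$ nodes and satisfies
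$$\sum_C\sum_{u\in C}(\deg_{G'}u-\deg_Cu)\le\varepsilon w.$$
We claim that for large $n$ and all $w\ge w_0$ there are at most $e^{\phi w}$ such packings.

Choose a root in each member. There are at most $w/k_0$ roots, so their set has at most $(enk_0/w)^{w/k_0}=e^{o(w)}$ possible values. Explore the members by breadth-first search in a fixed order. At each node, record one bit per incident edge of $G'$, equal to one if the edge belongs to the member. Pad the record with ones to length $(\Delta+1)w$.

The record has at most $\varepsilon w$ zeros, so it has at most $(e(\Delta+1)/\varepsilon)^{\varepsilon w}=e^{\phi w/2}$ possible values. The roots and the record determine the packing, which proves the claim.

*Independent labels.* Condition on $(H,Y)$. Suppose some alignment has witnesses covering $w\ge w_0$ nodes. They form a packing $\mathcal C$ in $G$, their images form a packing $\mathcal C'$ in $H$, and the alignment induces a type-preserving bijection $\mathcal C\to\mathcal C'$.

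Let $n_\tau$ be the multiplicity of type $\tau$ in $\mathcal C$. Witnesses are rare, so we need only consider packings with $n_\tau\le e^{tJ(\tau)}$ for all $\tau$. For such a packing, the number of bijections is at most
$$\prod_\tau n_\tau!\le\prod_\tau n_\tau^{n_\tau}\le\exp\Big(t\sum_{C\in\mathcal C}J(C)\Big).$$

Fix the two packings and the bijection. They determine the alignment on each $C$ up to an automorphism, which does not affect $\ell_C$. The scores are then independent functions of $X$, each with $\mathbb Ee^{\ell_C}=1$. By Markov's inequality, they all reach their thresholds with probability at most $\exp(-\sum_CJ(C)+2gw)$.

Proposition 3.1 gives $(1-t)\sum_CJ(C)\ge4gw$. The probability that any alignment leads to a declaration of dependence is therefore at most
$$\sum_{w\ge w_0}e^{2\phi w}e^{-2gw}\le\sum_{w\ge w_0}e^{-gw}=e^{-\Omega(w_0)}.$$

*Dependent labels.* Call a connected subgraph $C$ of $G$ *atypical* if $\ell_C(X,Z)<J(C)-g|C|$. Its score is then at least $g|C|/2$ below its mean. By (3), this has probability at most $\exp(-g^2|C|/(8\lambda^2))$. These events are independent for disjoint subgraphs.

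By the counting bound, outside an event of probability $e^{-\Omega(w_0)}$, no packing in $G$ of weight at least $w_0$ consists entirely of atypical members. Assume this, and suppose that the test does not declare dependence. We will make $G$ $t$-anonymous with fewer than $a_G(t)$ deletions.

Call a component $C$ of $F$ *damaged* if
$$b(C)+\#\{u\in C:Y_{\pi(u)}\ne Z_u\}>\varepsilon|C|.$$
The rare components fall into four classes.

- Damaged components cover at most $2m/\varepsilon$ nodes.
- Rare components with fewer than $k_0$ nodes cover at most $2^{k_0^2}e^{I_Rk_0}k_0\le w_0$ nodes.
- Undamaged atypical components with at least $k_0$ nodes form a packing, so they cover fewer than $w_0$ nodes.
- Every other rare component has $\ell_C(X,Y\circ\pi)\ge J(C)-g|C|-\lambda\varepsilon|C|$, and so is a witness. These cover fewer than $w_0$ nodes.

Hence the rare components cover $W\le2m/\varepsilon+3w_0$ nodes. The graph $F$ lacks at most $m$ edges of $G$. Deleting the edges of its rare components gives
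$$a_G(t)\le m+\Delta W/2\le(1+\Delta/\varepsilon)m+2\Delta w_0.$$
For $c=1/(2+2\Delta/\varepsilon)$ and large $n$, this contradicts (5).

In a hyperfinite family, instead split the rare components into pieces of at most $K$ nodes by deleting at most $\beta W$ edges. The other components lose no copies, so they remain non-rare. The components that are now rare have boundedly many types, each of bounded multiplicity, and can be broken up with $O(1)$ further deletions. Thus
$$a_G(t)\le(1+2\beta/\varepsilon)m+O(w_0).$$
Given $c<1$, choosing $\beta$ with $(1+2\beta/\varepsilon)c<1$ again contradicts (5). ∎

**Remark 2.** The bound under independent labels holds for all alignments simultaneously. A tester who receives no alignment can try them all, so both theorems also hold when $\pi$ is hidden.

## 4 Thresholds for Graph Families

### 4.1 Grids

**Corollary 4.1.** *If $G$ is the $d$-dimensional grid with side length $n^{1/d}$, then*
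$$m^*(G)=(d+o(1))\,n\,(I_R/\ln n)^{1/d}.$$

*Proof.* By (4), it suffices to show that $a_G(t)\sim dn(tI_R/\ln n)^{1/d}$ for every $t>0$.

For the upper bound, fix a small $\eta>0$. Cut the grid into cubes of side
$$s=\big\lfloor((1-\eta)\ln n/(tI_R))^{1/d}\big\rfloor,$$
and isolate the leftover nodes. This deletes $(1+o(1))dn/s$ edges. The number of cubes exceeds $n^{1-\eta}\ge e^{tI_Rs^d}$, so by (2) they are not rare. Now let $\eta\to0$.

For the lower bound, let $G-D$ be $t$-anonymous. For a component $C$, put $\partial C=\sum_{u\in C}(2d-\deg_Cu)$. We use two facts:
$$\partial C\ge2d|C|^{1-1/d},\qquad\ln|\operatorname{Aut}C|\le\ln|C|+O(\partial C).\tag{7}$$
The first is the edge-isoperimetric inequality in $\mathbb Z^d$ [8]. The second is proved in Appendix C.

Let $\psi=2d(tI_R/\ln n)^{1/d}$, and consider a component with $\partial C\le\psi|C|$. The first fact gives $|C|\ge\ln n/(tI_R)$. The second, together with (2), then gives $J(C)\ge(1-o(1))I_R|C|$, uniformly in $C$. Since $tJ(C)\le\ln n$, we get $|C|\le(1+o(1))\ln n/(tI_R)$.

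Applying the first fact again shows that $\partial C\ge(1-o(1))\psi|C|$. This inequality therefore holds for every component. Summing gives
$$2|D|+2dn^{1-1/d}=\sum_C\partial C\ge(1-o(1))\psi n.\qquad∎$$

### 4.2 Random Combs

Irregular structure makes pieces rare and so protects the labels. A *random comb* consists of a path of $S$ nodes, called the spine, in which each node independently receives a pendant leaf with probability $p\in(0,1)$. Let $h$ be the binary entropy function. The entropy per node is asymptotically $h_0=h(p)/(1+p)$.

**Corollary 4.2.** *For the random comb, $m^*(G)\ln n/n\to I_R+h_0$ in probability.*

The proof is in Appendix C. Label information and structural entropy add, so the constant stays bounded away from zero however weak the label dependence is.

### 4.3 Trees, Planar Graphs, Contact Graphs and Expanders

A *contact graph* has nodes in $\mathbb R^3$ at mutual distance at least one, and edges of bounded length. This models the residue networks of [1]. An *expander* has at least $\gamma_0|U|$ edges leaving each set $U$ of at most $n/2$ nodes, for a fixed $\gamma_0>0$.

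**Corollary 4.3.** *Among connected graphs of bounded degree, the tolerance is always $\Omega(n/\ln n)$. It is $O(n/\ln n)$ for trees, $O(n/\sqrt{\ln n})$ for planar graphs, $O(n/(\ln n)^{1/3})$ for contact graphs, and $\Theta(n)$ for expanders.*

*Proof.* The first claim follows from (4) and (5). In an expander, leaving only components of size $O(\ln n)$ requires $\gamma_0n/2$ deletions, while always $a_G(t)\le\Delta n/2$.

In the other cases, we cut $G$ into components of at most $k$ nodes and $2^{O(k)}$ types. For $k=\kappa\ln n$ with $\kappa$ small, the rare components then cover at most $2^{O(k)}e^{tI_Rk}k\le\sqrt n$ nodes. Breaking them up has negligible cost.

Such a cut takes $O(n/k)$ edges in a tree and $O(n/\sqrt k)$ edges in a planar graph [6]. There are $2^{O(k)}$ planar types on at most $k$ nodes [19].

For a contact graph, use a randomly shifted partition into cubes of side $s=\Theta(k^{1/3})$. It cuts $O(n/s)$ edges in expectation. Subdivide each cube into $O(s^3)$ cells of diameter less than one. The graph inside a cube is determined by the occupied cells and by $O(s^3)$ possible edges, so it has $2^{O(k)}$ types. ∎

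**Remark 3.** The factor $1-o(1)$ in (4) does not extend to all graphs. Changing about $n\,d_{\rm TV}(R,\mu\otimes\nu)$ labels makes the labelings independent. On an expander with weak dependence, this is far less than $a_G(t)\ge\gamma_0n/2$.

### 4.4 Comparison with the Structure-Weighted Statistic

Let $\hat P$ be the empirical law of the pairs $(X_u,Y_{\pi(u)})$. The law $\hat Q$ of [1] gives the pair at $u$ mass $(1-b_u/n)/n$ and puts the remaining mass on an extra pair $(\star,\star)$. Thus $\|\hat Q-\hat P\|_1=4m(\pi)/n^2$, and $I(\hat Q)=I(\hat P)+o(1)$ whenever $m(\pi)=o(n^2)$.

Let $R_\rho$ be the law in which the first label is uniform, and the second copies it with probability $\rho$ and is otherwise resampled uniformly.

**Corollary 4.4.** *Let $G$ be the $d$-dimensional grid, let $R=R_\rho$ with $0<\rho<1$, and fix $\eta>0$. If*
$$m\ge(1+\eta)\,\rho\,dn\,(\ln|\mathcal A|/\ln n)^{1/d},$$
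*then every test of the form $I(\hat Q)>\theta(G,H,\pi)$ has total worst-case error at least $1-o(1)$.*

*Proof.* Take $\rho'>\rho$ close to $\rho$, and $t>1$ close to $1$. Detach a slab with $(\rho'+o(1))n$ nodes. Cut it as in Corollary 4.1 so that it is $t$-anonymous for $R_1$, whose mutual information is $\ln|\mathcal A|$. This takes at most $m$ deletions. Let $H$ be the resulting graph. Let $\pi$ be a uniform automorphism of the cut slab, extended by the identity.

Apply Theorem 3.2(i) with $R_1$ on the slab, and use independent uniform labels elsewhere. Then $X$ and $Y$ are independent, and $\hat P\to R_{\rho'}$ in probability. With the same law of $(H,\pi)$, labels drawn i.i.d. from $R_\rho$ along $\pi$ satisfy the dependent hypothesis and give $\hat P\to R_\rho$.

The threshold $\theta$ has the same law in both cases, and $I(R_{\rho'})>I(R_\rho)$. Up to $o(1)$, the test therefore declares dependence at least as often in the independent case as in the dependent one. ∎

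As $\rho\to0$, we have $I(R_\rho)=\Theta(\rho^2)$. These tests thus tolerate at most an $O(\rho^{1-2/d})$ fraction of the optimal number of mismatches, and this fraction tends to zero when $d\ge3$. A pooled statistic cannot distinguish weak dependence everywhere from forged agreement in one region.

## 5 Conclusion

Label dependence on a connected bounded-degree graph survives until there are enough mismatches to hide each piece among exponentially many copies of itself. This gives sharp thresholds for grids and random combs, and the order of the threshold for trees and expanders.

The results are asymptotic and assume i.i.d. labels with a known joint law. We have not optimized $\iota$ or the running time of the test. The sharp constant for expanders remains open, as do the cases of unbounded degree and of labels correlated along edges.

## A Proofs of Lemmas 2.1 and 2.2

*Proof of Lemma 2.1.* Let $Z'=Z\circ\gamma^{-1}$ for an independent uniform $\gamma\in\Gamma$. The density of $(X,Z')$ with respect to the product of its marginals is (1). It is unchanged when $\Gamma$ acts on either argument. Hence passing to the orbit of either argument preserves both the density and the mutual information. This proves (a).

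The orbit $\Gamma Z$ is a function of $\Gamma'Z$, and it contains at most $[\Gamma:\Gamma']$ orbits of $\Gamma'$. Thus
$$0\le I(X;\Gamma'Z)-I(X;\Gamma Z)\le\ln[\Gamma:\Gamma'],$$
which is (b). For (c), apply (b) to $\Gamma\le\prod_i\Gamma_i$ and use independence across the invariant sets. ∎

*Proof of Lemma 2.2.* Invariance holds as for (1). Part (a) follows from $\sum_a\mu(a)L_\delta(a,b)=1$. A change of one entry affects one factor in each product, and the factors lie in $[\delta,\max L_\delta]$. This gives (b).

The inequality $L\le L_\delta/(1-\delta)$ gives the pointwise bound in (c), and hence the lower bound on the mean. Finally, Lemma 2.1(a) and part (a) give $\mathbb E[e^{\ell_C}/\Lambda_{\operatorname{Aut}C}]\le1$ under $R$. Jensen's inequality gives the upper bound. ∎

## B Proof of Proposition 3.1

The plan is to find blocks whose information exceeds the cost of permuting them.

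**Step 1: two bounds valid for every permutation group.** We show that there are $j_0>0$ and a function $\Psi(r)\to\infty$, depending only on $R$, such that
$$J(\Gamma)\ge j_0,\qquad J(\Gamma)\ge\Psi(r)\ \text{ if }\Gamma\text{ has at least }r\text{ orbits on unordered pairs}.\tag{8}$$

Since $R\ne\mu\otimes\nu$, there are $f_1,f_2$, with mean zero and variance one under $\mu,\nu$ respectively, such that $\kappa=\mathbb Ef_1(X_u)f_2(Z_u)>0$. Let $P$ be the law of the pair of orbits, and let $P_0$ be the product of its marginals.

We use hypercontractivity on finite product spaces [14, Chapter 10]. It gives $K=K(\mu,\nu)$ such that $\mathbb EU^4\le K(\mathbb EU^2)^2$ whenever $U$ is a sum of functions that each involve at most two entries of $X$. The same holds for $Z$.

First take $T=|\Omega|^{-1}\sum_uf_1(X_u)\sum_vf_2(Z_v)$, which is a function of the orbits. Its means under $P$ and $P_0$ are $\kappa$ and $0$. Its second moments are at most $K$ and $1$. Cauchy–Schwarz gives $\kappa^2\le(K+1)\|P-P_0\|_1$. Pinsker's inequality then gives
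$$J(\Gamma)\ge j_0:=\frac{\kappa^4}{2(K+1)^2}.$$

Next, for distinct orbits $E_1,\dots,E_r$ on pairs of distinct points, put
$$U_j=\frac1{\sqrt{|E_j|}}\sum_{uv\in E_j}f_1(X_u)f_1(X_v),\qquad W_j=\frac1{\sqrt{|E_j|}}\sum_{uv\in E_j}f_2(Z_u)f_2(Z_v).$$
Each family is orthonormal and $\Gamma$-invariant, and $\mathbb E_PU_jW_j=\kappa^2$. For $T=\sum_jU_jW_j$ we therefore have
$$\mathbb E_{P_0}T^2=r,\qquad\mathbb E_PT=r\kappa^2,\qquad\mathbb E_PT^2\le\Big(\sum_j\|U_j\|_4\|W_j\|_4\Big)^2\le Kr^2.$$

By the Paley–Zygmund inequality, the event $T\ge r\kappa^2/2$ has $P$-probability at least $\kappa^4/(4K)$. By Chebyshev's inequality, it has $P_0$-probability at most $4/(r\kappa^4)$. For $r\kappa^4\ge4$, data processing gives
$$J(\Gamma)\ge\frac{\kappa^4}{4K}\ln\frac{r\kappa^4}4-\ln2=:\Psi(r).$$
For smaller $r$ this bound is negative and holds trivially. This proves (8).

**Step 2: groups with small prime factors.** Call a group *smooth* if its order has no prime factor above $\Delta$. Subgroups and quotients of smooth groups are smooth. By Legendre's formula, a smooth subgroup of $S_N$ has order at most $e^{AN}$, where
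$$A=\sum_{p\le\Delta,\ p\text{ prime}}\frac{\ln p}{p-1}.$$

We claim that $J(\Gamma)\ge\iota_0|\Omega|$ for all smooth $\Gamma$, with $\iota_0>0$ depending only on $\Delta$ and $R$. By Lemma 2.1(c), we may assume that $\Gamma$ is transitive.

Let $B$ be a block of imprimitivity with $N$ translates. Let $\Gamma_B$ be the group induced on $B$ by its setwise stabilizer, and let $\bar\Gamma$ be the group induced on the translates. The kernel of the action on translates has index $|\bar\Gamma|$. On each translate, it induces a subgroup of a copy of $\Gamma_B$. Lemma 2.1(b) and (c) give
$$J(\Gamma)\ge NJ(\Gamma_B)-\ln|\bar\Gamma|.\tag{9}$$
Since $\ln|\bar\Gamma|\le AN$, it follows that
$$\frac{J(\Gamma)}{|\Omega|}\ge\frac{J(\Gamma_B)-A}{|B|}.\tag{10}$$

Maróti [10] proved that a primitive group of degree $q$ that does not contain the alternating group has order less than $50q^{\sqrt q}$. Large alternating groups are not smooth. We can therefore choose $q_*\ge2$ such that every smooth primitive group $\bar\Gamma$ of degree $q>q_*$ satisfies
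$$\ln|\bar\Gamma|\le qj_0/2-A.$$
Also choose $r$ with $\Psi(r)\ge A+1$.

Take a maximal chain of blocks $B_0\subset B_1\subset\dots\subset B_l=\Omega$, with $|B_0|=1$, and put $q_i=|B_i|/|B_{i-1}|$. By maximality, $\Gamma_{B_i}$ acts primitively on the $q_i$ translates of $B_{i-1}$ inside $B_i$. There are three cases.

1. *Some $i\le\min(r,l)$ has $q_i>q_*$.* Take the least such $i$, so that $|B_i|\le q_iq_*^r$. Apply (9) to $\Gamma_{B_i}$ with block $B_{i-1}$, and use (8). This gives $J(\Gamma_{B_i})\ge A+q_ij_0/2$. By (10), $J(\Gamma)/|\Omega|\ge j_0/(2q_*^r)$.

2. *There is no such $i$, and $l\ge r$.* Then $|B_r|\le q_*^r$. For a pair of points in $B_r$, consider the least $i$ such that the pair lies in a translate of $B_i$. This index is invariant and takes each value $1,\dots,r$. Hence $\Gamma_{B_r}$ has at least $r$ orbits on pairs, and $J(\Gamma_{B_r})\ge A+1$. By (10), $J(\Gamma)/|\Omega|\ge q_*^{-r}$.

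3. *There is no such $i$, and $l<r$.* Then $|\Omega|\le q_*^r$, and (8) gives $J(\Gamma)/|\Omega|\ge j_0q_*^{-r}$.

The claim holds with $\iota_0=\min(1,j_0/2)\,q_*^{-r}$.

**Step 3: graphs.** List the nodes $v_1,\dots,v_k$ of $C$ in breadth-first order. Let $\Gamma_0$ be the stabilizer of $v_1$ in $\operatorname{Aut}C$. Let $\Gamma_i$ be the subgroup of $\Gamma_{i-1}$ that fixes every neighbor of $v_i$.

The group $\Gamma_{i-1}$ fixes $v_i$, so $\Gamma_i$ is the kernel of its action on at most $\Delta$ neighbors. Hence $[\Gamma_{i-1}:\Gamma_i]$ divides $\Delta!$. Since $\Gamma_k$ is trivial, $\Gamma_0$ is smooth. Its index in $\operatorname{Aut}C$ is at most $k$, so
$$J(C)\ge\max\{j_0,\ \iota_0k-\ln k\}\ge\iota k$$
for a suitable $\iota=\iota(\Delta,R)>0$. ∎

## C Remaining Proofs for Section 4

### C.1 Automorphisms of Grid Subgraphs

We prove the second bound in (7), using the chain from Step 3. Call a node *interior* if it and all its neighbors have degree $2d$ in $C$. At most $(2d+1)\partial C$ nodes are not interior.

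Suppose that the parent $u$ of $v_i$ is interior, and write $v_i=u+e$ for a unit coordinate vector $e$. The group $\Gamma_{i-1}$ fixes $u$ and all its neighbors. For each unit coordinate vector $e'\perp e$, the common neighbors of $v_i$ and $u+e'$ are exactly $u$ and $v_i+e'$. So $v_i+e'$ is fixed. The only remaining neighbor, $v_i+e$, is then fixed too, and $\Gamma_i=\Gamma_{i-1}$.

Thus at most $1+2d(2d+1)\partial C$ indices in the chain exceed one, and each is at most $(2d)!$. Since $\partial C\ge1$, the bound follows. ∎

### C.2 Proof of Corollary 4.2

Combs are planar, and $n/S\to1+p$ in probability. By (4), it suffices to show for each $t>0$ that
$$a_G(t)\,\frac{\ln S}S\to\sigma:=t(1+p)I_R+h(p)\quad\text{in probability}.$$
We identify a comb with the binary word that records its leaves.

*Upper bound.* Fix a small $\eta>0$, and cut the spine into segments of length $s=\lfloor(1-\eta)\ln S/\sigma\rfloor$. Fix a much smaller $\eta'>0$. By Hoeffding's and Markov's inequalities, with high probability only $S^{1-\Omega(1)}$ segments have a leaf frequency outside $p\pm\eta'$.

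The other full segments have at most $e^{(h(p)+O(\eta'))s}$ types, each with $J\le(1+p+\eta')I_Rs$. So at most $e^{(\sigma+O(\eta'))s}\le S^{1-\eta/2}$ of them are rare. Breaking up all rare components gives $a_G(t)\le S/s+S^{1-\Omega(1)}$.

*Lower bound.* We use a dictionary count in the style of [22]. Fix $\kappa<\sigma$. With high probability the word has $pS\pm S^{2/3}$ ones. Call such words *typical*. Each has probability $e^{-h(p)S+o(S)}$. We count the typical words for which some $D$ with $|D|\le\kappa S/\ln S$ leaves a $t$-anonymous graph.

Let $C_1,\dots,C_j$ be the components of $G-D$ that meet the spine, in order. Then $j\le|D|+1$ and $\sum_i|C_i|=(1+p)S+o(S)$. Each $C_i$ is a caterpillar of maximum degree at most three, so it has at most eight automorphisms. Its spine is a longest path with possibly one or both ends removed, so its type determines its word up to $O(1)$ choices.

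The original word is determined by the following data.

- *The positions of the deleted edges.* There are $e^{o(S)}$ choices.
- *The types that occur, with their multiplicities $n_\tau$.* Types with at most $k_0$ nodes have total size $S^{o(1)}$. Each larger type occurs at least $e^{t\iota k_0}$ times. So the distinct types have total size $o(S)$, and can be listed as binary words in $e^{o(S)}$ ways. The multiplicities have $e^{O(|D|+1)}=e^{o(S)}$ choices.
- *The order of the types.* By (2) and anonymity, $n_\tau\ge e^{tI_R|\tau|-O(1)}$, which also holds for single nodes. The number of orders is therefore
$$\frac{j!}{\prod_\tau n_\tau!}\le\prod_\tau\Big(\frac j{n_\tau}\Big)^{n_\tau}\le\exp\{\kappa S-t(1+p)I_RS+o(S)\}.$$
- *The word of each $C_i$, given its type.* There are $e^{O(j)}=e^{o(S)}$ choices.

These words have total probability at most $e^{(\kappa-\sigma)S+o(S)}$, which tends to zero. ∎
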